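# On the Price of Zero Error in the Two-Sender Unicast Index Coding Problem with Partially-Participated Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-sender unicast index coding, each message is private to one sender or common to both. An *interaction digraph* on three vertices records the side-information between these three parts. For *fully-participated* interactions, the optimal zero-error broadcast rate is a known function of three single-sender rates. The partially-participated case was left open. This paper determines for which of the 64 interaction digraphs the known lower-bound methods can extend to it.

These methods also apply to codes with vanishing error probability. We show that the zero-error and vanishing-error rates coincide, and are given by single-sender rates, in three situations: $(i)$ the interactions are fully-participated, $(ii)$ the interaction digraph is one of 43 listed digraphs, or $(iii)$ one private part has an acyclic side-information digraph. For each of the other 21 digraphs, we construct a problem with at most 596 messages whose vanishing-error rate equals the single-sender rate, and whose zero-error rate is larger by at least $1/8$. No lower bound that holds under vanishing error is tight for these problems. With seven senders, such a gap occurs even with fully-participated interactions.

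## I. Introduction

In index coding [2], a sender broadcasts to receivers that already hold some of the messages. Ong, Ho and Lim [3] began the study of the version in which the messages are spread over several senders. Thapa, Ong, Johnson and Li [4] treated the two-sender unicast index coding problem (TUICP). They split it into three single-sender sub-problems and classified the interactions between them. Arunachala, Aggarwal and Rajan [1] completed the list of optimal broadcast rates for fully-participated interactions. They left open partially-participated interactions and larger numbers of senders.

Both [1] and [4] require every receiver to decode correctly for every message tuple. The polymatroidal bounds of Liu, Sadeghi, Arbabjolfaei and Kim [5] allow a vanishing probability of error. The two criteria give the same capacity when all sources are co-located [6], and for single-sender index coding [7]. Whether they always agree is posed as an open question in [7] for network coding, and in [5] for index coding with several senders.

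We show that this distinction limits how far the results of [1] can be carried. All optimal broadcast rates in [1] follow from lower bounds that remain true under vanishing error. For 43 interaction digraphs, the same bounds give the rate for arbitrary interactions. For each of the other 21, some problem has a zero-error rate that exceeds *every* bound valid under vanishing error. Table I gives the details. There, $\beta$ is the zero-error rate and $\tilde\beta$ is the vanishing-error rate. The remaining notation is defined in Sections II and IV.

**Table I.** Summary of the results.

| Condition | $\beta(\mathcal D,\mathcal P)$ | Is $\beta=\tilde\beta$? |
|---|---|---|
| Fully-participated interactions | given in [1], [4] | always |
| Vertex 1 or 2 of $\mathcal H$ is a source or a sink | $\beta(\mathcal D)$ | always |
| Vertex 3 of $\mathcal H$ is a sink | $\sum_i\beta(\mathcal D_i)$, as in [4] | always |
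| $\mathcal D_1$ is acyclic (symmetrically, $\mathcal D_2$) | $\beta(\mathcal D^+)$ | always |
| Each of the 21 digraphs $\mathcal H$ with no such source or sink | can be at least $\tilde\beta+1/8$ | not always |

Our converse starts from a conditional information inequality of Kaced and Romashchenko [8], in the support form of Kaced, Romashchenko and Vereshchagin [9]. It was shown in [8] that hashing can break such conditional inequalities. We impose entropy constraints through decoding requirements, following Chan and Grant [10]. We carry computed values by adding them to messages, as in [11].

The difficulty particular to the TUICP is that our violation of the inequality uses a variable that depends on the private messages of both senders, and no party can compute it for broadcast. We let the senders produce it jointly by a private simultaneous messages protocol [12], [13]. This needs common randomness, which a zero-error code could use to coordinate the senders. We prove a version of the inequality that charges for such coordination.

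The main results are the following.

- The reduction to single-sender problems holds under both error criteria in the first four rows of Table I (Theorem 1).
- An explicit problem in Case II-B has vanishing-error rate $175$ and zero-error rate at least $175.25$ (Theorem 2).
- A gap occurs for exactly 21 of the 64 interaction digraphs (Theorem 3).
- With seven senders, a gap occurs with fully-participated interactions and edgeless sub-digraphs (Corollary 2).

For two senders the ratio $\beta/\tilde\beta$ is at most $3/2$ (Corollary 1). We do not determine its supremum.

Section II sets up the problem, and Section III collects the tools. Section IV treats the problems that reduce to a single sender. Section V constructs the gaps, and Section VI concludes.

## II. Problem Formulation and Definitions

Logarithms are to base 2. There are $m$ messages in $\mathbb F_2^t$, and receiver $j$ demands message $j$. The side-information digraph $\mathcal D$ has an arc $(j,k)$ if receiver $j$ knows message $k$.

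The messages are partitioned as $\mathcal P=(\mathcal P_1,\mathcal P_2,\mathcal P_3)$, with $m_i=|\mathcal P_i|$. Sender $\mathcal S_1$ holds $\mathcal P_1\cup\mathcal P_3$, and sender $\mathcal S_2$ holds $\mathcal P_2\cup\mathcal P_3$. A message tuple is written $x=(x_1,x_2,x_3)$ accordingly. Each sender broadcasts a fixed-length function of its messages. The *codeword* is the pair of broadcasts, and its length is the sum of their lengths. Codes may be non-linear.

**Definition 1 (Rates).** Let $t\beta_t(\mathcal D,\mathcal P)$ be the least length of a code with which all receivers decode correctly for all $x$. The *zero-error rate* is $\beta(\mathcal D,\mathcal P)=\lim_t\beta_t(\mathcal D,\mathcal P)$, as in [1].

The *vanishing-error rate* $\tilde\beta(\mathcal D,\mathcal P)$ is the infimum of those $R$ for which there are codes with $t\to\infty$, length at most $Rt$, and error probability tending to 0 for uniform $x$.

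Clearly $\tilde\beta\le\beta$. We write $\beta(\mathcal D)$ for the zero-error rate when one sender holds all messages. The sub-digraphs induced by $\mathcal P_i$ and by $\mathcal P_i\cup\mathcal P_3$ are $\mathcal D_i$ and $\mathcal D_{i3}$.

**Definition 2 (Interaction digraph, [1], [4]).** The digraph $\mathcal H$ on $\{1,2,3\}$ has an arc $i\to j$, for $i\ne j$, if $\mathcal D$ has an arc from $\mathcal P_i$ to $\mathcal P_j$. The interactions are *fully-participated* if, whenever $i\to j$, all arcs from $\mathcal P_i$ to $\mathcal P_j$ are present. We write $i\leftrightarrow j$ if both $i\to j$ and $j\to i$.

**Definition 3.** The digraph $\mathcal H$ is *irreducible* if every vertex has an outgoing arc, and each of the vertices 1 and 2 has an incoming arc. Otherwise it is *reducible*.

In 27 digraphs every vertex has an outgoing arc. Among them, three have no arc into 1 and three others have no arc into 2. So 21 digraphs are irreducible. In the classification of [1], they are all of Cases II-B and II-E, and five digraphs from each of Cases II-C and II-D.

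Our examples are easier to describe with longer messages and repeated demands.

**Definition 4 (Block problem).** A *block problem* $\mathcal G$ consists of blocks $z$, each with a class in $\{1,2,3\}$ and a positive integer weight $w_z$. Block $z$ has $w_zt$ bits and is held by the senders that its class prescribes. Each block has $k_z\ge1$ *demands* $z\leftarrow K$. A demand is a receiver that wants $z$ and knows the set $K$ of other blocks. Put $w(\mathcal G)=\sum_z w_z$.

The associated TUICP $\mathcal I(\mathcal G)$ has one *copy* of $z$ for each demand $z\leftarrow K$. This copy consists of $w_z$ messages in the class of $z$. The receivers of these messages know exactly the other copies of $z$ and all copies of the blocks in $K$.

## III. Confusion Graphs and Rectangular Sets

Two tuples are *confusable* if some receiver has the same side-information for both but different demanded messages. This relation defines the confusion graph, whose independence number we denote by $\alpha_t(\mathcal D)$. Translates of independent sets are independent. The first two lemmas are standard; see [14], [15].

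**Lemma 1.** Let $B_1,\dots,B_J\subseteq\mathbb F_2^N$ have size at least $\nu$. There is a list of $\lceil(N+\log J+1)2^N/\nu\rceil$ shifts such that, for every $j$ and every $x$, some shift $s$ in the list has $x+s\in B_j$.

*Proof.* Choose the shifts independently and uniformly. A given pair $(j,x)$ fails with probability at most $e^{-(N+\log J+1)}$, and there are $2^NJ$ pairs. ∎

**Lemma 2.**

(a) $\beta(\mathcal D)=m-\lim_t\frac1t\log\alpha_t(\mathcal D)$. This also holds if several receivers may demand the same message.

(b) If $\mathcal D$ splits into induced sub-digraphs $\mathcal D'$ and $\mathcal D''$ with no arc from $\mathcal D''$ to $\mathcal D'$, then $\beta(\mathcal D)=\beta(\mathcal D')+\beta(\mathcal D'')$.

(c) Deleting vertices does not increase $\beta(\mathcal D)$. An acyclic $\mathcal D$ has $\alpha_t(\mathcal D)=1$, and hence $\beta(\mathcal D)=m$.

*Proof.* (a) The tuples with a given codeword form an independent set. Conversely, by Lemma 1 the sender can name a shift that moves $x$ into a maximum independent set, using $mt-\log\alpha_t+O(\log t)$ bits.

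(b) An independent set for $\mathcal D$ projects onto an independent set for $\mathcal D''$, and its fibres are independent for $\mathcal D'$. This gives the lower bound. Separate codes give the upper bound.

(c) Set the deleted messages to zero. In an acyclic digraph, the set of positions where two distinct tuples differ contains a vertex with no out-neighbour in that set. The tuples are confusable at that vertex. ∎

**Definition 5.** A set $\Omega$ of tuples of a block problem is *rectangular* if $(x_1,x_2,x_3),(x_1',x_2',x_3)\in\Omega$ implies $(x_1,x_2',x_3)\in\Omega$. It is *$\lambda$-decodable* if, for every demand $z\leftarrow K$ and every value of the blocks in $K$, at most $\lambda$ values of $z$ occur in $\Omega$ together with that value. We always take $\lambda\ge2$.

The next lemma passes from block problems to unicast problems. A reduction to unicast for linear codes appears in [16]. Ours allows all codes, at the price of short lists.

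**Lemma 3.** Let $\mathcal G$ be a fixed block problem.

(a) A code for $\mathcal G$ gives a code for $\mathcal I(\mathcal G)$ with the same length and no larger error probability.

(b) For every $t$, there is a rectangular $O(t)$-decodable set $\Omega$ for $\mathcal G$ with
$$\log|\Omega|\ge t\,w(\mathcal G)-t\,\beta_t(\mathcal I(\mathcal G)).$$

*Proof.* See Appendix A. ∎

For $M=1$ and constant $R$, the following is the inequality of [9]. The proof uses the resampling device of Zhang and Yeung [17] twice.

**Lemma 4.** Let $C,X,Y,R,W$ be finite random variables. Suppose that for every $(x,y,\rho)$, at most $M$ values $c$ satisfy both $\Pr[C=c,X=x,R=\rho]>0$ and $\Pr[C=c,Y=y,R=\rho]>0$. Then
$$H(C|X,W)+H(C|Y,W)\le H(C|W)+\log M+2I(C,X,Y;R).\tag{1}$$

*Proof.* The statement involves only the laws of $(C,X,Y,W)$ and $(C,X,Y,R)$. So we may assume that $W$ and $R$ are independent given $(C,X,Y)$. Then $I(C;R|X,W)$ and $I(C;R|Y,W)$ are both at most
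$$I(C,X,Y,W;R)=I(C,X,Y;R).$$
Put $V=(W,R)$. Since $H(C|V)\le H(C|W)$, it suffices to prove
$$H(C|X,V)+H(C|Y,V)\le H(C|V)+\log M.\tag{2}$$

Both (2) and the hypothesis involve only the laws of $(C,X,V)$ and $(C,Y,V)$. So we may now assume that $X$ and $Y$ are independent given $(C,V)$. Then
$$I(C;X,Y|V)\le I(C;X|V)+I(C;Y|V).$$
The hypothesis gives $H(C|X,Y,V)\le\log M$. These two inequalities give (2). ∎

**Example 1.** Let $c,y_1,y_2$ be independent uniform bits, and put $A=cy_1$, $B=cy_2$ and $F=cy_1y_2$. Direct computation gives
$$\begin{aligned}
H(A)=H(B)&=2-\tfrac34\log3=0.8112\ldots<\tfrac{18}{22},\\
H(c|F)&=\tfrac18(7\log7-3\log3-8)=0.8620\ldots<\tfrac{19}{22},\\
H(c|A,B)&=\tfrac18(5\log5-8)=0.4512\ldots<\tfrac{10}{22}.
\end{aligned}\tag{3}$$
Since $F=Ay_2=By_1$, we have $H(c|A,F)=H(c|B,F)=0.6887\ldots$. Therefore
$$H(c|A,F)+H(c|B,F)>H(c|F)+H(c|A,B).$$
So the worst-case quantity $\log M$ in (1) cannot be replaced by the average $H(C|X,Y)$. Section V turns this into a difference between rates.

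## IV. Two-Sender Problems That Reduce to Single-Sender Problems

Let $\mathcal D^+$ be the single-sender problem obtained from $\mathcal D$ as follows. For each message in $\mathcal P_1$, add a receiver that demands it and knows exactly $\mathcal P_3$.

**Lemma 5.** For every TUICP,
$$\tilde\beta(\mathcal D,\mathcal P)\ge\max\{\beta(\mathcal D),\ \beta(\mathcal D_1)+\beta(\mathcal D_2)\}.\tag{4}$$
If vertex 3 of $\mathcal H$ has no outgoing arc, then $\tilde\beta(\mathcal D,\mathcal P)\ge\sum_i\beta(\mathcal D_i)$. If $\mathcal D_1$ is acyclic, then $\tilde\beta(\mathcal D,\mathcal P)\ge\beta(\mathcal D^+)$.

*Proof.* Take a code of length $\ell$ with error probability at most $1/6$. Let $G$ be the set of tuples on which all receivers decode correctly.

For each $x_3$, choose $x_2^*=x_2^*(x_3)$ to maximize the number of $x_1$ with $(x_1,x_2^*,x_3)\in G$. Choose $x_1^*=x_1^*(x_3)$ symmetrically. At least half of all tuples satisfy the three conditions
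$$(x_1,x_2,x_3)\in G,\qquad(x_1,x_2^*,x_3)\in G,\qquad(x_1^*,x_2,x_3)\in G.$$
Among these, a set $\Omega$ of at least $2^{mt-\ell-1}$ tuples has a single codeword. This set is independent for $\mathcal D$, so $|\Omega|\le\alpha_t(\mathcal D)$.

Suppose that $x_1$ and $x_1'$ both occur in $\Omega$ with the same $x_3$. Then $(x_1,x_2^*,x_3)$ and $(x_1',x_2^*,x_3)$ lie in $G$ and have equal codewords. So $x_1$ and $x_1'$ are not confusable in $\mathcal D_1$. The same holds for the second part. Hence each $x_3$ occurs in at most $\alpha_t(\mathcal D_1)\alpha_t(\mathcal D_2)$ tuples of $\Omega$.

At most $2^{m_3t}$ values of $x_3$ occur. If vertex 3 has no outgoing arc, these values form an independent set for $\mathcal D_3$, so there are at most $\alpha_t(\mathcal D_3)$ of them. If $\mathcal D_1$ is acyclic, then $x_3$ determines $x_1$ on $\Omega$, so $\Omega$ is independent for $\mathcal D^+$. Lemma 2(a) now gives all the bounds. ∎

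We use the following result from [1, Table II], part of which is due to [4]. Suppose that the interactions are fully-participated and $\mathcal H$ is irreducible. Then $\beta(\mathcal D,\mathcal P)$ is the largest of

- $\beta(\mathcal D_1)+\beta(\mathcal D_2)$,
- $\beta(\mathcal D_3)$, and
- the sums $\beta(\mathcal D_i)+\beta(\mathcal D_3)$ for those $i\in\{1,2\}$ for which $i\leftrightarrow3$ fails.

**Theorem 1.** We have $\beta(\mathcal D,\mathcal P)=\tilde\beta(\mathcal D,\mathcal P)$ in each of the following cases.

1. Vertex 1 or 2 of $\mathcal H$ has no incoming arc or no outgoing arc. The rate is $\beta(\mathcal D)$.
2. Vertex 3 of $\mathcal H$ has no outgoing arc. The rate is $\sum_i\beta(\mathcal D_i)$.
3. The interactions are fully-participated.
4. $\mathcal D_1$ is acyclic. The rate is $\beta(\mathcal D^+)$. The symmetric statement holds for $\mathcal D_2$.

*Proof.* In each case it suffices to match a bound of Lemma 5 with zero-error codes.

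1\) Say the vertex is 2. By Lemma 2(b), $\beta(\mathcal D)=\beta(\mathcal D_{13})+\beta(\mathcal D_2)$. Let $\mathcal S_1$ serve $\mathcal D_{13}$, and let $\mathcal S_2$ serve $\mathcal D_2$.

2\) Serve the three sub-problems separately.

3\) By 1) and 2), we may assume that $\mathcal H$ is irreducible. We have $\beta(\mathcal D_3)\le\beta(\mathcal D)$. If $i\leftrightarrow3$ fails, then $\beta(\mathcal D_i)+\beta(\mathcal D_3)=\beta(\mathcal D_{i3})\le\beta(\mathcal D)$. So the quoted rate is at most the right side of (4).

4\) Let $I$ be a maximum independent set for $\mathcal D^+$. On $I$ we have $x_1=f(x_3)$ for some function $f$. Put $I_z=\{x_2:(f(z),x_2,z)\in I\}$. Group the non-empty sets $I_z$ by $\lfloor\log|I_z|\rfloor$. This gives a set $Z$ and a number $\nu$ with $|I_z|\ge\nu$ for all $z\in Z$, and
$$\nu|Z|\ge\frac{|I|}{2m_2t+2}.$$

By Lemma 1, fix a list of $O(t)2^{m_3t}/|Z|$ shifts for $Z$. Also fix one list of $O(t)2^{m_2t}/\nu$ shifts for all the sets $I_z$ with $z\in Z$.

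Both senders find the first $s_3$ in the first list with $z=x_3+s_3\in Z$. Sender $\mathcal S_1$ broadcasts $s_1=x_1+f(z)$. Sender $\mathcal S_2$ broadcasts the list positions of $s_3$ and of a shift $s_2$ with $x_2+s_2\in I_z$. Every receiver then knows that $x$ lies in the independent set $I+(s_1,s_2,s_3)$, and so it can decode. The length is $mt-\log|I|+O(\log t)$. ∎

**Corollary 1.** For every TUICP, $\beta(\mathcal D,\mathcal P)\le\frac32\tilde\beta(\mathcal D,\mathcal P)$.

*Proof.* Serving the cheaper private sub-problem separately gives
$$\beta(\mathcal D,\mathcal P)\le\beta(\mathcal D)+\min\{\beta(\mathcal D_1),\beta(\mathcal D_2)\}.$$
Now apply (4). ∎

## V. The Price of Zero Error for the Irreducible Interaction Digraphs

### A. A problem in Case II-B

Let $\mathcal G_0$ be the block problem in Table II. We call $c,p,r,y_1,y_2$ the *free* blocks. Their total weight is 154. The other eight are the *slot* blocks, of total weight 175. Every slot block has one demand, whose side-information consists of free blocks.

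**Table II.** The block problem $\mathcal G_0$.

| Block | Class | Weight | Side-information of its demands |
|---|---|---|---|
| $c$ | 3 | 22 | $\{a,b,h\}$ and $\{g,p,u,v\}$ |
| $p$ | 3 | 22 | $\{a,y_2,u,v\}$ and $\{b,y_1,u,v\}$ |
| $r$ | 3 | 66 | $\{c,y_1,y_2,u,v\}$ |
| $y_1$ | 1 | 22 | $\{c,a,a'\}$ |
| $y_2$ | 2 | 22 | $\{c,b,b'\}$ |
| $a,\ a'$ | 1 | 18, 11 | $\{c,y_1\}$ |
| $b,\ b'$ | 2 | 18, 11 | $\{c,y_2\}$ |
| $u$ | 1 | 44 | $\{c,y_1,p,r\}$ |
| $v$ | 2 | 44 | $\{c,y_2,r\}$ |
| $g,\ h$ | 1 | 19, 10 | $\{c\}$ |

**Lemma 6.** The problem $\mathcal G_0$ has codes of length $175t+o(t)$ with error probability tending to 0.

*Proof.* Put $n=22t$, and write $r=(r_1,r_2,r_3)$ with $r_i\in\mathbb F_2^n$. Products of vectors are taken coordinatewise. Define
$$A=cy_1,\qquad B=cy_2,\qquad F=AB=Ay_2=By_1,$$
$$U=(U_1,U_2)=(A+r_1,\ Ar_2+r_1r_2+r_3+p),$$
$$V=(V_1,V_2)=(B+r_2,\ Br_1+r_3).$$
The pair $(U,V)$ is the usual randomized encoding of a product [13]. Expanding gives
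$$U_1V_1+U_2+V_2=F+p.\tag{5}$$

The coordinates of $(c,A,B,F)$ are independent copies of the variables in Example 1. By (3) and the Slepian–Wolf theorem [18], there are maps $f_a,f_g,f_h$ from $n$ bits to $18t$, $19t$ and $10t$ bits with the following properties, each holding with error probability tending to 0:

- $A$ can be recovered from $f_a(A)$, and $B$ from $f_a(B)$;
- $c$ can be recovered from $(f_g(c),F)$;
- $c$ can be recovered from $(f_h(c),A,B)$.

For $i=1,2$, list the bits of $y_i$ at the zero positions of $c$. Pad or truncate this list to $11t+\lceil t^{2/3}\rceil$ bits. By Chebyshev's inequality, truncation occurs with probability tending to 0. Let $L_i$ be the first $11t$ bits of the list. The two senders broadcast
$$\mathcal S_1:\quad a+f_a(A),\quad a'+L_1,\quad u+U,\quad g+f_g(c),\quad h+f_h(c),$$
$$\mathcal S_2:\quad b+f_a(B),\quad b'+L_2,\quad v+V.$$
Each also sends the last $\lceil t^{2/3}\rceil$ bits of its list uncoded. Each sender uses only blocks that it holds.

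The receiver of a slot block can compute the mask added to that block, so it decodes. A receiver that knows a slot block learns its mask. The remaining demands are met as follows.

- From $c,a,a'$, one gets $y_1$ at the one positions of $c$ through $A$, and at the zero positions through the list. The demand for $y_2$ is symmetric.
- From $c,y_1,y_2,u,v$, one gets $r_1=U_1+A$, $r_2=V_1+B$ and $r_3=V_2+Br_1$.
- From $a,y_2,u,v$, one gets $F=Ay_2$, and then $p$ by (5). The other demand for $p$ uses $F=By_1$.
- From $g,p,u,v$, one gets $F$ by (5), and then $c$.
- From $a,b,h$, one gets $A$, $B$ and $f_h(c)$, and then $c$. ∎

**Lemma 7.** Every rectangular $\lambda$-decodable set $\Omega$ for $\mathcal G_0$ satisfies
$$\log|\Omega|\le\left(154-\tfrac14\right)t+O(\log\lambda).$$

*Proof.* Choose a uniformly random point of $\Omega$, and regard its blocks as random variables. Write $\lesssim$ and $\gtrsim$ for inequalities that hold up to $O(\log\lambda)$, with absolute constants. Every demand $z\leftarrow K$ gives $H(z|K)\lesssim0$. Put
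$$\Delta=154t-\log|\Omega|,\quad S=(c,y_1,y_2),\quad R=(p,r),\quad W=(p,u,v).$$

*Step 1: the common randomness is nearly independent of $S$.* The demands for the slot blocks give $H(S,R)\gtrsim154t-\Delta$. Since $S$ and $R$ have $154t$ bits in total, $I(S;R)\lesssim\Delta$. The demands for $a$ and $b$ then give
$$I(c,a,b;R)\lesssim\Delta.\tag{6}$$

*Step 2: the pair $(a,W)$ leaves much of $c$ unknown.* The demands $a\leftarrow\{c,y_1\}$, $p\leftarrow\{a,y_2,u,v\}$ and $r\leftarrow\{c,y_1,y_2,u,v\}$ give $H(R|S,u,v)\lesssim0$. Hence $H(S,u,v)\gtrsim154t-\Delta$. On the other hand, the chain rule gives
$$\begin{aligned}H(S,u,v)&\le H(a,a',y_2,u,v)+H(p|a,y_2,u,v)+H(c|a,W)+H(y_1|c,a,a')\\&\lesssim139t+H(c|a,W).\end{aligned}$$
The same argument applies with $b,b',y_1$ in place of $a,a',y_2$. Therefore
$$H(c|a,W)\gtrsim15t-\Delta,\qquad H(c|b,W)\gtrsim15t-\Delta.\tag{7}$$

*Step 3: $W$ is informative about $c$.* The demand $c\leftarrow\{g,p,u,v\}$ gives
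$$H(c|W)\lesssim H(g)\le19t.\tag{8}$$

*Step 4: the support condition.* The blocks of class 3 are exactly $(c,R)$. Suppose that values of $(c,a,R)$ and of $(c,b,R)$ both occur in $\Omega$, with the same $(c,R)$. By rectangularity, these values of $a,b,c$ occur together in one point of $\Omega$. For given $(a,b)$, the demand $c\leftarrow\{a,b,h\}$ leaves at most $2^{10t}\lambda$ values of $c$. So Lemma 4 applies to $(C,X,Y)=(c,a,b)$ with $M=2^{10t}\lambda$.

Substituting (6)–(8) into (1) gives
$$30t-2\Delta\lesssim19t+10t+2\Delta.$$
Hence $\Delta\gtrsim t/4$. ∎

**Theorem 2 (Case II-B).** The TUICP $\mathcal I(\mathcal G_0)$ has 373 messages and interaction digraph $1\leftrightarrow3\leftrightarrow2$. It satisfies
$$\tilde\beta(\mathcal D,\mathcal P)=\beta(\mathcal D)=\beta(\mathcal D_1)+\beta(\mathcal D_2)=175,\qquad\beta(\mathcal D,\mathcal P)\ge175.25.$$

*Proof.* We have $w(\mathcal G_0)=329$. The second copies of $c$ and $p$ add 44 messages. The interaction digraph can be read from Table II.

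Lemmas 6 and 3(a) give $\tilde\beta\le175$. The slot blocks induce an edgeless sub-digraph with 102 vertices in $\mathcal P_1$ and 73 in $\mathcal P_2$. So both terms in (4) are at least 175, and the equalities follow.

Finally, Lemmas 3(b) and 7 give
$$t\beta_t(\mathcal D,\mathcal P)\ge329t-153.75t-O(\log t).\qquad∎$$

**Remark 1.** Give the two senders links of capacities 102 and 73. Then the common message rate 1 lies in the vanishing-error capacity region, whereas the zero-error common rate is at most $700/701$. So the two capacity regions asked about in [5] differ already for two senders. The same acyclic network also separates the two regions considered in [7].

**Remark 2.** The only property of the encoders used in the converse is that the tuples with a given codeword form a rectangular set. The bound therefore remains valid if the senders hear each other and transmit over many rounds.

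### B. All irreducible interaction digraphs

**Observation 1.** After possibly exchanging the labels 1 and 2, every irreducible $\mathcal H$ contains one of
$$\mathcal H^{\rm path}=\{1\leftrightarrow3,\ 2\leftrightarrow3\},\quad\mathcal H^{\rm cyc}=\{1\to2,\ 2\to3,\ 3\to1\},\quad\mathcal H^{\rm pair}=\{1\leftrightarrow2,\ 3\to1\}.$$
Indeed, if no arc joins 1 and 2, irreducibility forces $\mathcal H^{\rm path}$. If $1\to2$ is the only such arc, it forces $2\to3$ and $3\to1$. If $1\leftrightarrow2$, then any outgoing arc of 3 gives $\mathcal H^{\rm pair}$.

**Theorem 3.** There is a TUICP with interaction digraph $\mathcal H$ and $\beta(\mathcal D,\mathcal P)>\tilde\beta(\mathcal D,\mathcal P)$ if and only if $\mathcal H$ is irreducible. For each of the 21 irreducible digraphs, there is such a problem with at most 596 messages and
$$\tilde\beta(\mathcal D,\mathcal P)=\beta(\mathcal D)\le398,\qquad\beta(\mathcal D,\mathcal P)\ge\beta(\mathcal D)+\tfrac18.$$

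*Proof.* Reducible digraphs are covered by parts 1) and 2) of Theorem 1. The constructions are in Appendix B. ∎

**Remark 3.** On these problems, every lower bound that applies to vanishing-error codes falls short of $\beta(\mathcal D,\mathcal P)$ by at least $1/8$. This includes the bounds behind the formulas of [1] and the polymatroidal bounds of [5]. It also includes any strengthening of the latter by unconditional information inequalities.

### C. More than two senders

With more senders, a sub-problem consists of all messages held by exactly the same set of senders. Full participation again means that, from one sub-problem to another, either all arcs or none are present.

**Corollary 2.** There is a seven-sender unicast problem with fully-participated interactions and edgeless sub-digraphs, whose vanishing-error rate is $175$ and whose zero-error rate is at least $175.25$.

*Proof.* The problem $\mathcal I(\mathcal G_0)$ has six copies of blocks in class 1, four in class 2, and five in class 3. Within each class, give the copies distinct binary labels. Use three bits in classes 1 and 3, and two bits in class 2.

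Add three senders, the $j$th holding the copies in classes 1 and 3 whose $j$th label bit is 1. Add two senders for class 2 in the same way.

Distinct copies are now held by distinct sets of senders, so the copies are the sub-problems. Each copy is edgeless, and the arcs from one copy to another are all present or all absent. Every new sender can be simulated by $\mathcal S_1$ or $\mathcal S_2$, so neither rate changes. ∎

## VI. Conclusion and Future Work

The reduction of [1] extends to arbitrary interactions for the 43 reducible interaction digraphs, and to all problems with an acyclic private sub-digraph. For each of the 21 irreducible digraphs, a complete solution needs a converse that distinguishes zero error from vanishing error. The same is true for fully-participated interactions with seven or more senders.

The gaps constructed here are small. The supremum of $\beta/\tilde\beta$ for two senders lies between $701/700$ and $3/2$, and its value is open. The least number of senders for which a gap occurs under full participation lies between three and seven. We also do not know whether, with more than two senders and full participation, the zero-error rate is determined by the interaction digraph and the rates of the sub-problems.

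## Appendix A: Proof of Lemma 3

(a) Apply the code for $\mathcal G$ with each block equal to the sum of its copies. These sums are independent and uniform. A receiver in the copy belonging to $z\leftarrow K$ can compute the blocks in $K$. It decodes $z$ and subtracts the other copies.

(b) Take an optimal zero-error code for $\mathcal I(\mathcal G)$, of length $\ell=t\beta_t=O(t)$. For each block $z$, independently choose a uniformly random function
$$\phi_z:\mathbb F_2^{w_zt}\to\mathbb F_2^{k_zw_zt}.$$
Encode a tuple of $\mathcal G$ by assigning $\phi_z(z)$ to the copies of $z$ and applying the code.

Fix a demand $z\leftarrow K$, a codeword $\kappa$, and a value $\xi$ of all copies of the blocks in $K$. The decoders of the copy belonging to this demand express that copy as a function of the other copies of $z$. Let $L$ be the graph of this function. It has density $2^{-w_zt}$ in $\mathbb F_2^{k_zw_zt}$ and does not depend on $\phi$. Since the code has zero error, every tuple that produces $\kappa$ and $\xi$ has $\phi_z(z)\in L$.

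The number of values of $z$ with $\phi_z(z)\in L$ is binomial with mean 1. It is at least $\lambda$ with probability at most $1/\lambda!\le2^{1-\lambda}$. There are $2^{O(t)}$ choices of the demand, $\kappa$ and $\xi$. So for some $\lambda=O(t)$, there is a choice of the functions $\phi_z$ for which all these numbers are below $\lambda$.

For this choice, let $\Omega$ be the set of tuples of $\mathcal G$ that receive the most frequent codeword. Then $|\Omega|\ge2^{tw(\mathcal G)-\ell}$, and $\Omega$ is $\lambda$-decodable. It is rectangular because the first broadcast depends only on $(x_1,x_3)$ and the second only on $(x_2,x_3)$. ∎

## Appendix B: Proof of Theorem 3

We first realize the three digraphs of Observation 1, and then add the missing arcs. The problem $\mathcal G_0$ already realizes $\mathcal H^{\rm path}$.

*Construction for $\mathcal H^{\rm cyc}$ and $\mathcal H^{\rm pair}$.* For each $z\in\{c,p,r\}$, add two blocks with the same weight as $z$: a block $z^{(1)}$ of class 1 and a block $z^{(2)}$ of class 2. Change the demands as follows.

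- In every old side-information set, replace $z$ by $z^{(2)}$.
- Every old demand for $z$ becomes a demand for $z^{(1)}$.
- Add the demand $z\leftarrow\{z^{(1)}\}$.
- For $\mathcal H^{\rm cyc}$, add $z^{(2)}\leftarrow\{z\}$. For $\mathcal H^{\rm pair}$, add $z^{(2)}\leftarrow\{z^{(1)}\}$.

Call the result $\mathcal G_1$. The old demands for blocks of class 2 now use only blocks of class 2. The demands for blocks of class 1 use only classes 1 and 2. So the interaction digraph is the required one. We have $w(\mathcal G_1)=549$, and $\mathcal I(\mathcal G_1)$ has 593 messages.

*The vanishing-error rate.* Use the code of Lemma 6. In addition, let $\mathcal S_i$ broadcast $z+z^{(i)}$ for each $z\in\{c,p,r\}$. Any one of $z,z^{(1)},z^{(2)}$ now determines the other two, so all demands are met at rate $175+220=395$.

The slot blocks, one copy of each $z^{(1)}$, and the blocks $c,p,r$ together induce an acyclic sub-digraph on 395 vertices. By Lemma 2(c) and (4), $\tilde\beta=\beta(\mathcal D)=395$.

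*The zero-error rate.* Let $\Omega_1$ be rectangular and $\lambda$-decodable for $\mathcal G_1$. Put $Z=(c,p,r)$ and $Y=(c^{(2)},p^{(2)},r^{(2)})$. Each has $110t$ bits. We need two counting facts.

First, each value of $Z$ occurs with at most $\lambda^3$ values of $Y$. For $\mathcal H^{\rm cyc}$, this follows from the demands $z^{(2)}\leftarrow\{z\}$. For $\mathcal H^{\rm pair}$, fix one value of the class-1 blocks that occurs with the given value of $Z$. By rectangularity, it occurs together with every value of $Y$ that occurs with this value of $Z$. Now use the demands $z^{(2)}\leftarrow\{z^{(1)}\}$.

Second, each value of $Y$ is taken by at most $2^{44t}\lambda^{14}$ points. Indeed, fix $Y,y_1,y_2$. The demands then leave at most $\lambda$ values for each of the eight slot blocks, then for each $z^{(1)}$, and then for each $z$.

Let $N(\zeta,\eta)$ count the points of $\Omega_1$ with $Z=\zeta$ and $Y=\eta$. The Cauchy–Schwarz inequality and the two facts give
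$$|\Omega_1|^2\le2^{110t}\lambda^3\sum_{\zeta,\eta}N(\zeta,\eta)^2\le2^{154t}\lambda^{17}\sum_\eta\max_\zeta N(\zeta,\eta).\tag{9}$$

For each $\eta$, keep only the points whose value of $Z$ is one fixed maximizer $\zeta(\eta)$. Delete the blocks $z$ and $z^{(1)}$ from these points, and rename $z^{(2)}$ as $z$. This gives a set $\Omega$ of tuples of $\mathcal G_0$ with three properties.

- The deletion is at most $\lambda^3$-to-one. The value of $Z$ is determined by $Y$, and each $z^{(1)}$ has at most $\lambda$ values given the retained blocks.
- $\Omega$ is rectangular. Its fibre over $\eta$ arises from the fibre of $\Omega_1$ over $\zeta(\eta)$, which is a product set, by restricting the second factor to $Y=\eta$ and projecting each factor.
- $\Omega$ is $\lambda^3$-decodable. An old demand for a private block is unchanged. An old demand for $z$ leaves at most $\lambda$ values of $z^{(1)}$, and at most two further demands lead from $z^{(1)}$ to $z^{(2)}$.

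By the first property, the last sum in (9) is at most $\lambda^3|\Omega|$. Lemma 7 now gives
$$\log|\Omega_1|\le\left(154-\tfrac18\right)t+O(\log\lambda).$$
By Lemma 3(b), the zero-error rate of $\mathcal I(\mathcal G_1)$ is at least $549-154+\frac18=395+\frac18$.

*Adding the missing arcs.* Let $\mathcal H$ be irreducible. By Observation 1, after possibly exchanging the senders, one of the problems above has its interaction digraph contained in $\mathcal H$. Add blocks $o_1,o_2,o_3$ of weight 1, where $o_j$ has class $j$ and the single demand $o_j\leftarrow\emptyset$. For every arc $i\to j$ of $\mathcal H$, add $o_j$ to the side-information of all old demands for blocks of class $i$. The interaction digraph is now exactly $\mathcal H$, and there are at most 596 messages.

Broadcasting the new blocks uncoded adds 3 to the achievable rate. They also extend the acyclic sub-digraph by three vertices. So $\tilde\beta=\beta(\mathcal D)\in\{178,398\}$.

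In a $\lambda$-decodable set, the triple $(o_1,o_2,o_3)$ takes at most $\lambda^3$ values. Keep the points with the most frequent value and delete these three blocks. This leaves a rectangular $\lambda$-decodable set for the old problem. So the upper bound on $\log|\Omega|$ changes only by $O(\log\lambda)$, while the total weight grows by 3. Lemma 3(b) gives $\beta(\mathcal D,\mathcal P)\ge\beta(\mathcal D)+\frac18$. ∎

## References

[1] C. Arunachala, V. Aggarwal, and B. S. Rajan, "On the optimal broadcast rate of the two-sender unicast index coding problem with fully-participated interactions," arXiv:1809.08116, 2018.

[2] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," in *Proc. IEEE INFOCOM*, 1998.

[3] L. Ong, C. K. Ho, and F. Lim, "The single-uniprior index-coding problem: The single-sender case and the multi-sender extension," arXiv:1412.1520.

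[4] C. Thapa, L. Ong, S. J. Johnson, and M. Li, "Structural characteristics of two-sender index coding," arXiv:1711.08150.

[5] Y. Liu, P. Sadeghi, F. Arbabjolfaei, and Y.-H. Kim, "Capacity theorems for distributed index coding," arXiv:1801.09063.

[6] T. Chan and A. Grant, "On capacity regions of non-multicast networks," in *Proc. IEEE ISIT*, 2010.

[7] M. Langberg and M. Effros, "Network coding: Is zero error always possible?" in *Proc. Allerton Conf.*, 2011, arXiv:1102.3162.

[8] T. Kaced and A. Romashchenko, "Conditional information inequalities for entropic and almost entropic points," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[9] T. Kaced, A. Romashchenko, and N. Vereshchagin, "A conditional information inequality and its combinatorial applications," arXiv:1501.04867.

[10] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, 2008.

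[11] M. Effros, S. El Rouayheb, and M. Langberg, "An equivalence between network coding and index coding," *IEEE Trans. Inf. Theory*, vol. 61, no. 5, 2015.

[12] U. Feige, J. Kilian, and M. Naor, "A minimal model for secure computation," in *Proc. ACM STOC*, 1994.

[13] B. Applebaum, Y. Ishai, and E. Kushilevitz, "Cryptography in NC⁰," *SIAM J. Comput.*, vol. 36, no. 4, 2006.

[14] N. Alon, A. Hasidim, E. Lubetzky, U. Stav, and A. Weinstein, "Broadcasting with side information," arXiv:0806.3246.

[15] M. Tahmasbi, A. Shahrasbi, and A. Gohari, "Critical graphs in index coding," arXiv:1312.0132.

[16] H. Maleki, V. R. Cadambe, and S. A. Jafar, "Index coding—An interference alignment perspective," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, 2014.

[17] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.

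[18] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.
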